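# A Dichotomy for Elementwise Mappings on Deterministic Circuits over Semifields

Claude

*Autonomous unpublished manuscript*

## Abstract

In compositional inference, each operator must pass a small, well-structured circuit to the next. Wang, Mauá, Van den Broeck and Choi showed that a multiplicative mapping can be applied elementwise to a deterministic circuit at linear cost, preserving determinism. We determine exactly how far multiplicativity can be relaxed when the source and target are semifields, such as the probability, max-times, tropical and Boolean semirings and all fields.

Call a mapping *piecewise multiplicative* if it is a constant times a homomorphism on each coset of a finite-index subgroup of the nonzero elements. Such mappings admit deterministic outputs of linear size. For every other mapping, the image of some fully factorized function of $n$ Boolean variables needs size $2^{\Omega(n)}$ as a smooth, decomposable, deterministic circuit with univariate inputs. The bound concerns exact representation. It is unconditional, assumes no regularity of the mapping, and allows unstructured outputs. On the probability semiring, multiplicativity is therefore necessary up to a constant factor. For $0/1$-valued mappings into that semiring, the bound also holds against nondeterministic outputs. We also show that the dichotomy fails when the source is the counting semiring.

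## 1 Introduction

Circuits of sums and products store Boolean functions and probability distributions in a form that keeps many queries cheap [3]. Harder queries can often be answered by a pipeline in which each stage turns circuits into circuits [2]. Wang et al. [1] build such pipelines over commutative semirings from three operators: aggregation, product and *elementwise mapping*. The last replaces a function $p$ by $\tau\circ p$. It is the operator that changes semirings, so it appears in marginal MAP and in second-level algebraic model counting (2AMC).

Theorem 4 of [1] applies $\tau$ to an arbitrary deterministic circuit provided that $\tau(ab)=\tau(a)\tau(b)$. The output is again deterministic, which allows a later mapping to be applied to it. For other mappings, the theorem restricts the values that may meet at a product node. In 2AMC this restriction is enforced through $\boldsymbol X$-firstness, at a possibly exponential cost. The authors point out that their conditions are sufficient and need not be necessary.

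Their algorithm applies $\tau$ to the input nodes and keeps the rest of the circuit, so its need for multiplicativity is clear. Another algorithm, however, could inspect the parameters and build an unrelated circuit. Could it handle $\log(1+a)$, or $\min(a,1)$, or a mapping that differs from a power at one point? We show that it could not, and we identify the mappings between semifields that can be handled. Table 1 gives some instances.

**Table 1:** Mappings from deterministic circuits to deterministic circuits, with any semifield as target. The symbols $\chi,\chi_\pm$ denote multiplicative homomorphisms.

| Source | Linear-size output exactly when | Examples needing size $2^{\Omega(n)}$ |
|---|---|---|
| Probability or $(\max,\cdot)$ | $\tau(a)=c\,\chi(a)$ for $a>0$ | $\log(1+a)$, $\min(a,1)$, thresholds |
| Real field | $\tau(\pm a)=c_\pm\chi_\pm(a)$ for $a>0$ | $\tanh a$ |
| Tropical integers | $\tau$ is geometric on each residue class of some modulus | absolute value, as a tropical integer |
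| Any semifield | $\tau$ is piecewise multiplicative | every other mapping |

Our contributions are as follows. We extend the mapping operator to piecewise multiplicative mappings (Section 3.1). Our main result is that every other mapping between semifields needs exponentially large deterministic outputs, already on fully factorized inputs (Section 3.2). We then show that some assumption on the source is needed (Section 3.3). In Section 4 we classify the pointwise operations of any arity that preserve determinism on positive probabilistic circuits, and determine when the mapping step of 2AMC over semifields has a small deterministic output without $\boldsymbol X$-firstness. We also show that the support-mapping corollary of [1] needs an additional hypothesis.

## 2 Preliminaries

**Notation.** All variables are Boolean, and $[n]=\{1,\dots,n\}$. We write semiring products by juxtaposition. For an abelian group $G$ written multiplicatively, $G^q$ is the subgroup of $q$-th powers.

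**Semirings.** All semirings are commutative. The probability semiring is $\mathcal P=(\mathbb R_{\ge0},+,\cdot,0,1)$, and $\mathcal B$ is the Boolean semiring. As in [1], a *mapping* $\tau:\mathcal S\to\mathcal S'$ is any function with $\tau(0)=0$.

**Definition 1 (Semifield).** A semifield is a semiring $\mathcal S$ whose nonzero elements form a group $\mathcal S^\times$ under multiplication.

**Algebraic Circuits.** We use the circuits of [1] with univariate input nodes. Some such restriction is needed for size to be meaningful, since otherwise any function is a single input node.

**Definition 2 (Circuit).** A circuit over $\mathcal S$ is a rooted DAG of input nodes, sum nodes and binary product nodes. An input node holds a constant or an $\mathcal S$-valued function of one variable. A node $\alpha$ computes a function $p_\alpha$ of the set $\mathrm{vars}(\alpha)$ of variables below it, called its scope. The size $|C|$ is the number of edges.

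Throughout, circuits are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). The root's scope contains all $n$ variables, which can be arranged with $O(n)$ extra edges.

**Definition 3 (Determinism).** A circuit is deterministic if, under every assignment, each sum node has at most one nonzero child.

A *fully factorized* function $g_0g_1^{x_1}\cdots g_n^{x_n}$ has a circuit of size $O(n)$ with no sum nodes. This circuit satisfies all the determinism conditions in [1], and its products can be arranged in any order.

## 3 Elementwise Mappings: A Classification

We first describe the tractable mappings and then show that there are no others. Full proofs are in Appendix A.

### 3.1 Piecewise Multiplicative Mappings

**Definition 4 (Piecewise Multiplicativity).** Let $G$ be an abelian group and $\mathcal S'$ a semifield. A function $\varphi:G\to\mathcal S'$ is piecewise multiplicative if there are a subgroup $H$ of finite index and, for each $a\in G$, a homomorphism $\chi_a:H\to\mathcal S'^\times$ such that
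$$\varphi(ah)=\varphi(a)\chi_a(h)\qquad\text{for all }h\in H.$$
A mapping between semifields is piecewise multiplicative if its restriction to $\mathcal S^\times$ is.

Different cosets may use different homomorphisms, and $\varphi$ may vanish on some cosets.

**Example 1 (Signs and Residues).** The rectifier $a\mapsto\max(a,0)$ from the real field to $\mathcal P$ is piecewise multiplicative, with $H=\mathbb R_{>0}$. So is $t\mapsto\lfloor t/3\rfloor$ on the tropical semifield $(\mathbb Z\cup\{-\infty\},\max,+)$, with $H=3\mathbb Z$. Neither is multiplicative. The indicator of the squares in $\mathbb Q_{>0}$ is not piecewise multiplicative, because the squares have infinite index.

**Theorem 1 (Tractable Mapping).** *Let $\tau$ be a piecewise multiplicative mapping between semifields, with a subgroup of index $\kappa$. For every deterministic circuit $C$, the function $\tau\circ p_C$ has a deterministic circuit of size $O(\kappa^3|C|)$.*

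The construction records the coset of each node's value, as in the usual product of a circuit with a finite automaton.

### 3.2 Lower Bounds for All Other Mappings

The lower bound uses only multiplication in the source, so we state it for groups.

**Theorem 2 (Exponential Lower Bound).** *Let $G$ be an abelian group, $\mathcal S'$ a semifield, and $\varphi:G\to\mathcal S'$ a function that is not piecewise multiplicative. There is $c>0$ such that, for every sufficiently large $n$, there are $g_0,\dots,g_n\in G$ for which every deterministic circuit computing*
$$\varphi(g_0g_1^{x_1}\cdots g_n^{x_n})$$
*has size at least $2^{cn}$. If $G/G^q$ is finite for every $q\ge1$, then $c$ and the threshold on $n$ are absolute constants.*

The last condition holds for $\mathbb R_{>0}$, $\mathbb R^\times$, $\mathbb C^\times$ and $\mathbb Z$. Every function has a deterministic circuit of size $O(2^n)$, so the bound is optimal up to the value of $c$. Theorems 1 and 2 together give the classification.

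**Corollary 1 (Dichotomy).** *For a fixed mapping between semifields, the worst-case size of a deterministic output on deterministic inputs of size $m$ is $O(m)$ if the mapping is piecewise multiplicative, and $2^{\Omega(m)}$ otherwise.*

*Proof sketch of Theorem 2.* Compose $\varphi$ with a character of $\mathcal S'^\times$, so that all nonzero values lie on the unit circle. A small deterministic circuit writes the result as a short sum of bounded products of eight factors. Each product may partition the variables differently. We choose the $g_i$ so that every large set of variables is well spread over a chosen part of $G$. Then the Fourier coefficients of each product have a small sum of fourth roots, whatever its partition.

It follows that certain minors of the matrix $\varphi(ab)$ have modulus at most $1/2$ under every character. These minors are integer combinations of elements of $\mathcal S'^\times$, so they vanish. Along geometric progressions, this makes $\varphi$ multiplicative on the cosets of some $G^q$. If $G/G^q$ is infinite, two further applications, on groups of bounded exponent, produce a subgroup of finite index. ∎

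Determinism of the output matters in general. The mapping $a+a^2$ on $\mathcal P$ falls under Theorem 2, yet adding the circuits for $p$ and $p^2$ gives a nondeterministic output of linear size. For indicators there is no such escape.

**Theorem 3 (Indicators without Determinism).** *Let $G$ be an abelian group, and let $D\subseteq G$ not be a union of cosets of a finite-index subgroup. For every sufficiently large $n$, there are $g_0,\dots,g_n\in G$ such that every circuit over $\mathcal P$, deterministic or not, computing $\mathbf 1[g_0g_1^{x_1}\cdots g_n^{x_n}\in D]$ has size $2^{\Omega(n)}$.*

### 3.3 Beyond Semifields

When the source has no division, polynomial costs of arbitrarily high degree occur.

**Proposition 1 (Intermediate Costs).** *For every $k\ge2$ there is a mapping from the counting semiring $(\mathbb N,+,\cdot)$ to $\mathcal B$ whose worst-case deterministic output size, on deterministic inputs of size $m$, lies between $\Omega(m^k/\log m)$ and $O(m^{k+1})$.*

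*Proof.* The mapping $\tau$ will be zero except on products of exactly $k$ primes. For each $\ell$, reserve $k2^\ell$ new primes. Split $k\ell$ variables into $k$ blocks, and let a decision tree on each block select one of its own $2^\ell$ primes. The product $p$ of these trees is injective and has a deterministic circuit of size $O(k2^\ell)$. We may therefore define $\tau$ so that $\tau\circ p$ is any Boolean function of $k\ell$ variables. By Shannon's counting bound, some such function needs size $\Omega(2^{k\ell}/(k\ell))$.

For the upper bound, every nonzero value in a deterministic circuit is a product of input values. Only $O(km)$ primes divide positive input values that have at most $k$ prime factors. For each node $\alpha$ and each product $v$ of at most $k$ of these primes, build a node computing $\mathbf 1[p_\alpha=v]$. Sums are copied, and each product becomes a disjoint sum over the at most $2^k$ factorizations of $v$. At the root, sum over the values accepted by $\tau$. ∎

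## 4 Case Studies

### 4.1 Pointwise Operations on Probabilistic Circuits

The group $\mathbb R_{>0}^k$ is divisible, so it has no proper subgroup of finite index. Theorem 2 therefore covers operations with several arguments.

**Corollary 2 (Pointwise Operations).** *Let $\Phi:\mathbb R_{>0}^k\to\mathbb R_{\ge0}$. Either $\Phi(a_1,\dots,a_k)=c\prod_j\chi_j(a_j)$ for some $c\ge0$ and multiplicative $\chi_j:\mathbb R_{>0}\to\mathbb R_{>0}$, or there are positive, unnormalized, fully factorized functions $p_1,\dots,p_k$ of $n$ variables such that $\Phi(p_1,\dots,p_k)$ needs deterministic circuits of size $2^{\Omega(n)}$.*

For measurable $\Phi$, the first case consists of the monomials $c\prod_j a_j^{b_j}$ with real exponents. The mapping and product operators of [1] compute every operation in the first case on compatible deterministic circuits. Thus, on positive values, no further determinism-preserving pointwise operator can be added to their framework at subexponential cost.

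### 4.2 Algebraic Model Counting

A 2AMC query [4] takes a Boolean circuit for $\phi(\boldsymbol X,\boldsymbol Y)$ and fully factorized weights, and asks for
$$\bigoplus_{\boldsymbol x}\omega'(\boldsymbol x)\,\tau(p(\boldsymbol x)),\qquad\text{where}\quad p(\boldsymbol x)=\bigoplus_{\boldsymbol y:\,\phi(\boldsymbol x,\boldsymbol y)}\omega(\boldsymbol y).$$
If the circuit is deterministic and $\boldsymbol X$-deterministic in the sense of [1], their Algorithm 5 builds a deterministic circuit of linear size for $p$. It uses $\boldsymbol X$-firstness only to apply $\tau$.

**Corollary 3 (Dropping $\boldsymbol X$-Firstness).** *Suppose the inner and outer semirings are semifields. The function $\tau\circ p$ has a deterministic circuit of polynomial size, for all weights and all deterministic, $\boldsymbol X$-deterministic inputs, if and only if $\tau$ is piecewise multiplicative. In that case linear size suffices.*

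*Proof.* Sufficiency is Theorem 1. For necessity, the natural circuit for $\bigwedge_i(X_i\Leftrightarrow Y_i)$ has the stated properties and gives $p=\omega$. Apply Theorem 2. ∎

For a threshold $\mathbf 1[a\ge T]$ with $T>0$, as used in the same-decision probability, Theorem 3 also rules out small nondeterministic probabilistic circuits for $\tau\circ p$.

### 4.3 Support Mappings

Corollary 1(ii) of [1] states that the support mapping $a\mapsto\mathbf 1[a\ne0]$ is tractable on deterministic circuits over any source semiring. Its proof uses multiplicativity of this mapping, which requires the source to have no zero divisors. That hypothesis cannot simply be omitted.

**Example 2 (Zero Divisors).** Take the semiring on $[0,1]$ with addition $\max$ and multiplication $a\otimes b=\max(0,a+b-1)$. A nonconstant threshold function can be written as $\mathbf 1[\sum_i v_i\ell_i<1]$, with literals $\ell_i$ and weights $v_i\in[0,1]$. This is the support of the fully factorized function $\bigotimes_i(1-v_i\ell_i)$. By Theorem 3, with $G=(\mathbb R,+)$ and $D$ a half-line, its support mapping into $\mathcal P$ can require size $2^{\Omega(n)}$.

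The case studies of [1] apply the support mapping to a Boolean source and are unaffected.

## 5 Related Work

The closest work is that of Wang et al. [1] and Vergari et al. [2]. The latter arrive at powers, logarithms and exponentials by requiring a continuous function to split over a sum or a product. This identifies the functions suited to a node-by-node algorithm, but does not exclude other circuits. Hardness is known for individual operations, including sums with deterministic output [5] and 2AMC with an equality test [1, Theorem 10]. Our results cover every mapping between semifields and need no complexity assumption.

Unconditional bounds for deterministic circuits have come from communication complexity [6, 7] and from counting multiplicatively independent values [8]. The counting method cannot give such bounds for mappings with a fixed finite range. De Colnet [9] proved a $2^{\Omega(\sqrt n)}$ bound for threshold functions in DNNF, which allows nondeterministic Boolean sums. Recently, Arenas et al. [10] showed that negating a d-DNNF can cost exponential size, and Mengel and Vinall-Smeeth [11] exponentially separated DNF from d-DNNF. These works choose a hard function. In our setting the mapping is prescribed, and only its fully factorized argument can be chosen.

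Several ideas in the proof are borrowed. Lemma 1 iterates the standard balanced decomposition [6, 12]; a related refinement appears in [11]. Spreading information by a linear map, so that all partitions are handled at once, is also the idea behind the lifting theorem of [10]. Lemma 2 uses Stechkin's tail estimate, and Lemma 4 uses a flat-extension argument in the style of [13]. The conclusion resembles the theorems of Beurling and Helson [14] and Cohen [15], which derive affine or piecewise affine structure from uniformly bounded Fourier $\ell_1$ norms. Those theorems do not apply here: our norm bounds grow with $n$, and Cohen's class includes indicators of infinite-index subgroups, which are hard for circuits.

## 6 Conclusion

Between semifields, the multiplicativity condition of [1] can be relaxed to piecewise multiplicativity, and any further relaxation makes deterministic outputs exponentially large. The result concerns exact intermediate circuits, so it does not bound the time needed to compute a final scalar by other means. We have not optimized the exponent or bounded the bit length of the hard parameters. We leave open the classification for general source semirings, and for nondeterministic outputs beyond indicators.

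## A Algorithms and Proofs

### A.1 Tractable Mapping

*Proof of Theorem 1.* Choose a representative $\bar c$ of each coset $c$ of $H$, and write $\chi_c$ for $\chi_{\bar c}$. For each node $\alpha$ and cosets $b,c$, we build a node $\alpha[b,c]$ with the same scope. It computes $\chi_b(p_\alpha/\bar c)$ where $p_\alpha\in c$, and zero elsewhere.

- If $\alpha$ is an input node, so is $\alpha[b,c]$.
- If $\alpha=+_i\,\alpha_i$, let $\alpha[b,c]=+_i\,\alpha_i[b,c]$. At most one $p_{\alpha_i}$ is nonzero, so this is correct and deterministic.
- If $\alpha=\alpha_1\times\alpha_2$, let
$$\alpha[b,c]=\mathop{+}_{c_1c_2=c}\ \chi_b(\bar c_1\bar c_2/\bar c)\times\alpha_1[b,c_1]\times\alpha_2[b,c_2].$$
Only the pair with $p_{\alpha_1}\in c_1$ and $p_{\alpha_2}\in c_2$ contributes. Its value is correct because $\chi_b$ is a homomorphism.

If $\alpha$ is the root, the deterministic sum $+_b\ \tau(\bar b)\times\alpha[b,b]$ computes $\tau\circ p_C$. Each original edge gives $O(\kappa^3)$ edges. ∎

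### A.2 From Circuits to Vanishing Minors

From now on, $G$ is written **additively** and value groups $\Gamma$ multiplicatively. Put $\Gamma_0=\Gamma\cup\{0\}$. A *character* is a homomorphism to the unit circle, and characters of $\Gamma$ are extended by $\psi(0)=0$. Characters of an abelian group separate points and extend from subgroups. We write $w\cdot x=\sum_{i=1}^n x_iw_i$ and fix $\beta=4^{-7}$.

A circuit over $\mathbb C$ is *cancellation-free* if $|p_\alpha|=\sum_i|p_{\alpha_i}|$ at every sum node and every assignment. Deterministic circuits over $\mathbb C$ and all circuits over $\mathcal P$ have this property.

**Lemma 1 (Product Decomposition).** *Let $n\ge4^7$, and let $f$ with $|f|\le1$ have a cancellation-free circuit with $s$ nodes. Then $f$ is a sum of at most $s^7$ terms $\prod_{j=1}^8f_j(x_{I_j})$. In each term, $I_1,\dots,I_8$ partition $[n]$, $|I_j|\ge\beta n$ and $|f_j|\le1$.*

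*Proof.* Fix $\lambda\ge1$. We claim that every node $\gamma$ with more than $\lambda/2$ variables satisfies
$$p_\gamma=\sum_\alpha p_\alpha h_\alpha,\qquad\sum_\alpha|p_\alpha h_\alpha|\le|p_\gamma|.$$
Here $\alpha$ ranges over nodes with $\mathrm{vars}(\alpha)\subseteq\mathrm{vars}(\gamma)$ and $\lambda/2<|\mathrm{vars}(\alpha)|\le\lambda$, and $h_\alpha$ is a function of $\mathrm{vars}(\gamma)\setminus\mathrm{vars}(\alpha)$.

We argue by induction. If $\gamma$ has at most $\lambda$ variables, take $\alpha=\gamma$. Otherwise $\gamma$ is not an input node. At a sum, add the expansions of the children; the inequality follows because there is no cancellation. At a product, expand the child with the larger scope, which exceeds $\lambda/2$, and multiply by the other child.

Apply the claim to the root with $\lambda=n/2$. Expand each resulting $p_\alpha$ with $\lambda=|\mathrm{vars}(\alpha)|/2$, and continue for seven rounds in total. This gives at most $s^7$ terms of modulus at most $1$. In each round the new node keeps between a quarter and a half of the scope, so all eight factors have at least $4^{-7}n$ variables. The supremum norm is multiplicative over disjoint scopes, so the factors of each nonzero term can be rescaled to have norm at most $1$. ∎

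For $w_1,\dots,w_n$ in an abelian group and $I\subseteq[n]$, let $P_I$ be the distribution of $\sum_{i\in I}x_iw_i$ under uniform $x$. Put $P=P_{[n]}$.

**Lemma 2 (Small Minors).** *Let $A$ be a finite abelian group and $n\ge4^7$. Let $w\in A^n$ satisfy $\max P_I\le K/|A|$ whenever $|I|\ge\beta n$. Let $F:A\to\mathbb C$ satisfy $|F|\le1$, and suppose $F(w\cdot x)$ has a cancellation-free circuit with at most $s$ nodes.*

*Let $r\ge32K^4s^{28}$ be even, and let $M=(F(y_i+y_j'))_{i,j\le r}$. If some $p_0\ge1/|A|$ satisfies*
$$\left|\frac{P(y_i+y'_j)}{p_0}-1\right|\le\frac1{4r^2}\qquad\text{for all }i,j,$$
*then $|\det M|\le1/2$.*

*Proof.* Fourier inversion gives $|A|PF=\sum_\chi c_\chi\chi$, where
$$c_\chi=\mathbb E_x\big[F(w\cdot x)\overline{\chi(w\cdot x)}\big].$$
Consider one term from Lemma 1. By independence, its contribution to $c_\chi$ is $\prod_j\hat\nu_j(\chi)$, where
$$\nu_j(y)=\mathbb E\Big[f_j(x_{I_j})\,\mathbf 1\big[\textstyle\sum_{i\in I_j}x_iw_i=y\big]\Big],\qquad\hat\nu_j(\chi)=\sum_y\nu_j(y)\overline{\chi(y)}.$$
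Since $|\nu_j|\le P_{I_j}$, Parseval's identity gives $\sum_\chi|\hat\nu_j(\chi)|^2\le|A|\sum_yP_{I_j}(y)^2\le K$. By Hölder's inequality,
$$\sum_\chi\prod_{j=1}^8|\hat\nu_j(\chi)|^{1/4}\le\prod_{j=1}^8\Big(\sum_\chi|\hat\nu_j(\chi)|^2\Big)^{1/8}\le K.$$
The fourth root is subadditive, so $Z:=\sum_\chi|c_\chi|^{1/4}\le Ks^7$.

Keep the $m=r/2$ largest coefficients. Every other coefficient has $|c_\chi|^{1/4}\le Z/m$, so their moduli sum to at most $Z^4/m^3\le1/(4r^2)$. Each retained character contributes a matrix of rank one. After dividing by $|A|p_0\ge1$, we find that $M$ is entrywise within $1/(2r^2)$ of a matrix of rank at most $m$.

The $m$ smallest singular values of $M$ are thus at most $1/(2r)$, and the others are at most $r$. Hence $|\det M|\le2^{-m}$. ∎

**Lemma 3 (Integrality).** *Let $M$ be a square matrix over $\Gamma_0$. If $|\det\psi(M)|\le1/2$ for every character $\psi$ of $\Gamma$, applied entrywise, then $\det\psi(M)=0$ for every $\psi$.*

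*Proof.* The Leibniz formula gives a finite sum $\det\psi(M)=\sum_{\gamma\in\Gamma}b_\gamma\psi(\gamma)$, with integers $b_\gamma$ independent of $\psi$. Averaging the squared modulus over the compact dual group gives $\sum_\gamma b_\gamma^2\le1/4$. So every $b_\gamma$ is zero. ∎

**Definition 5 (Smallness).** A function $\varphi:G\to\Gamma_0$ is $(n,s)$-*small* if, for every character $\psi$ of $\Gamma$ and all $w_0,\dots,w_n\in G$, the function $\psi(\varphi(w_0+w\cdot x))$ has a cancellation-free circuit with at most $s$ nodes.

### A.3 Arithmetic Progressions

For $F:\mathbb Z\to\mathbb C$, write $M_\ell(a)=(F(a+i+j))_{|i|,|j|\le\ell}$.

**Lemma 4 (Sequences of Low Rank).** *For every $r$ there is $q\ge1$ with the following property. If $|F|$ takes values in $\{0,1\}$ and $\operatorname{rank}M_{2r}(a)<r$ for all $a\in\mathbb Z$, then there is $\lambda$ with $|\lambda|=1$ and $F(qt)=F(0)\lambda^t$ for all $t\in\mathbb Z$.*

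*Proof.* We may assume $F\not\equiv0$. The numbers $\rho_\ell=\max_a\operatorname{rank}M_\ell(a)$ are nondecreasing in $\ell$, and are less than $r$ for $\ell\le2r$. Hence $\rho_\ell=\rho_{\ell+1}$ for some $r\le\ell<2r$. Let $a$ attain $\rho_\ell$. Then the columns $|j|\le\ell$ of $M_{\ell+1}(a)$ span its column space.

Let $\epsilon=\pm1$, and let $b$ lie in the left kernel of $M_\ell(a+\epsilon)$. Thus
$$\sum_{|i|\le\ell}b_iF(a+(i+\epsilon)+j)=0\qquad(|j|\le\ell).$$
The left side is a combination of rows of $M_{\ell+1}(a)$, so it also vanishes for $|j|=\ell+1$. Shifting $j$ shows that $b$ is in the left kernel of $M_\ell(a)$. Since the rank at $a$ is maximal, the two kernels are equal and $a+\epsilon$ also attains $\rho_\ell$. By induction, all the matrices $M_\ell(a')$ have the same left kernel. It is nonzero because $2\ell+1>r$.

So $F$ satisfies a nontrivial linear recurrence of order at most $4r$ on all of $\mathbb Z$. As $F$ is bounded in both directions,
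$$F(t)=\sum_{j=1}^kc_jz_j^t,\qquad k\le4r,\quad|z_j|=1.$$
Let $V=\{v\in\mathbb Z^k:\|v\|_1\le6,\ z^v=1\}$, where $z^v=\prod_j z_j^{v_j}$. Let $L$ be the closed subgroup of the $k$-torus defined by $y^v=1$ for all $v\in V$. It contains $z$ and has finitely many components. Its identity component $L_0$ is a torus, possibly trivial. For a given $r$ there are only finitely many possibilities for $(k,V)$. Hence some $q$ depending only on $r$ satisfies $z^q\in L_0$.

Put $\tilde F(y)=\sum_jc_jy_j$, and expand $|\tilde F|^2\tilde F-\tilde F=\sum_{\|v\|_1\le3}d_vy^v$. This vanishes at every $z^t$. By linear independence of geometric sequences, the $d_v$ sum to zero over each class of vectors $v$ with a common value of $z^v$. Two vectors in one class differ by an element of $V$, so their monomials agree on $L$. Therefore $|\tilde F|\in\{0,1\}$ on $L$.

By connectedness, $|\tilde F|$ is constant on $L_0$. If the constant is $0$, take $\lambda=1$. If it is $1$, then $\tilde F|_{L_0}$ is a unit in the ring of Laurent polynomials on $L_0$, with its complex conjugate as inverse. It is therefore a constant times a character. Evaluating at $z^{qt}$ proves the lemma. ∎

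**Proposition 2 (Multiplicativity on Cosets).** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds. If $\varphi:G\to\Gamma_0$ is $(n,2^{c_0n})$-small for some $n\ge n_0$, then there are $q\ge2$ and homomorphisms $\chi_a:qG\to\Gamma$ with*
$$\varphi(a+k)=\varphi(a)\chi_a(k)\qquad(a\in G,\ k\in qG).$$

*Proof.* **Choosing weights.** Let $\delta>0$ be a sufficiently small absolute constant and let $n$ be large. Choose a prime $N\in[2^{\delta n},2^{\delta n+1}]$, and put $b=\lfloor\log_2N\rfloor\le\beta n/4$. Let the first $b$ weights be $1,2,\dots,2^{b-1}$. Draw the others independently and uniformly from $\{0,\dots,N-1\}$.

For $\theta\not\equiv0\pmod N$, call an index $i>b$ *$\theta$-bad* if $\theta w_i/N$ is within $\beta/16$ of an integer. This has probability at most $\beta/8+1/N\le\beta/4$. By Hoeffding's inequality, more than $\beta n/2$ indices are $\theta$-bad with probability at most $\exp(-\beta^2n/8)$. For small $\delta$, a union bound gives weights for which this happens for no $\theta$. Fix such weights.

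For each $\theta\not\equiv0$, a set $I$ with $|I|\ge\beta n$ contains at least $\beta n/4$ indices $i>b$ that are not $\theta$-bad. Fourier inversion modulo $N$ gives, again for small $\delta$,
$$\max P_I\le\frac{1+N\cos(\pi\beta/16)^{\beta n/4}}N\le\frac2N.$$
All subset sums lie in $[0,nN)$. We may thus regard the weights as elements of $A=\mathbb Z/nN\mathbb Z$, with $K=2n$ in Lemma 2.

On $\mathbb Z$, the distribution $P$ is the convolution of $P_{[n]\setminus[b]}$ with the uniform distribution on $\{0,\dots,2^b-1\}$. Hence $|P(y+1)-P(y)|\le4/N^2$. Let $y_0$ maximize $P$, so that $p_0:=P(y_0)\ge1/(nN)$. Let $r$ be the largest even integer at most $N^{1/4}$. For $|y-y_0|\le4r$,
$$|P(y)/p_0-1|\le16rn/N\le1/(4r^2).$$
In particular, these $y$ lie in $[0,nN)$. With $c_0=\delta/120$ and $s=2^{c_0n}$, we also have $r\ge32K^4s^{28}$ for large $n$.

**Applying the lemmas.** Fix $a,h\in G$. For each character $\psi$, define a function on $A$ by
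$$y\mapsto\psi(\varphi(a+(y-y_0)h)),\qquad0\le y<nN.$$
Smallness, with offset $a-y_0h$ and weights $w_ih$, supplies the circuit required by Lemma 2. By Lemmas 2 and 3, all $r\times r$ minors of
$$\big(\psi(\varphi(a+(i+j)h))\big)_{|i|,|j|\le2r}$$
vanish. This holds for all $a,h,\psi$. Lemma 4 therefore applies to every sequence $t\mapsto\psi(\varphi(a+th))$, with one common integer $q_1$.

Since characters separate points, the support of $\varphi$ is invariant under $q_1G$, and
$$\varphi(a+q_1h)\,\varphi(a-q_1h)=\varphi(a)^2\qquad(a,h\in G).$$
Using this twice with midpoint $a+q_1(h+h')$ gives
$$\varphi(a+2q_1h)\,\varphi(a+2q_1h')=\varphi(a+2q_1(h+h'))\,\varphi(a).$$
Put $q=2q_1$. If $\varphi(a)\ne0$, then $k\mapsto\varphi(a+k)/\varphi(a)$ is a homomorphism on $qG$. If $\varphi(a)=0$, take $\chi_a=1$. ∎

### A.4 Periodic Functions

**Proposition 3 (Finitely Many Translates).** *For each $q\ge2$ there are $c_q>0$ and $n_q$, and for each $n\ge n_q$ an integer $R(q,n)$, such that the following holds. If $u:G\to\Gamma_0$ is invariant under $qG$ and is $(n,2^{c_qn})$-small, then $\psi\circ u$ has at most $R(q,n)$ distinct translates for every character $\psi$.*

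*Proof.* **Choosing weights.** Put $k=4/\beta$ and $\varepsilon=\beta/(2k)$. Let $A=(\mathbb Z/q\mathbb Z)^{2d}$ with $d=\lfloor\delta n\rfloor$. Choose $\delta=\delta(q)>0$ so small that, for large $n$,
$$|A|\exp(-n/8)+|A|^k2^{-n}<1,\qquad|A|^2\cos(\pi/q)^{\varepsilon n}\le1.$$
With positive probability, independent uniform $w_1,\dots,w_n\in A$ have both of the following properties.

- (a) Each nontrivial character differs from $1$ on at least $n/4$ of the weights.
- (b) No $k$ characters that generate a group of order at least $2^k$ are simultaneously equal to $1$ on $\beta n/2$ or more of the weights.

Indeed, (a) fails for a given character with probability at most $\exp(-n/8)$. Property (b) fails for a given tuple with probability at most $2^n2^{-k\beta n/2}=2^{-n}$. Fix such weights.

Given $I$ with $|I|\ge\beta n$, call a character *bad* if it differs from $1$ on fewer than $\varepsilon n$ weights indexed by $I$. Suppose there were more than $q^k$ bad characters. We could then choose $k$ of them, each outside the group generated by the earlier ones. They would generate a group of order at least $2^k$, and would all equal $1$ on at least $(\beta-k\varepsilon)n=\beta n/2$ weights. This contradicts (b).

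If $\chi(w_i)\ne1$, then $|1+\chi(w_i)|/2\le\cos(\pi/q)$. Fourier inversion now gives
$$|A|\max P_I\le q^k+1=:K.$$
By (a), it also gives $\big||A|P(y)-1\big|\le1/|A|$ for every $y$.

**Local sparsity.** Let $r$ be the largest even integer at most $2^{d/5}$, and put $c_q=\delta/150$. For large $n$, Lemma 2 applies with $p_0=1/|A|$, and $2^d>\max\{2qr,(2r^2+1)^2\}$.

Fix a finite subgroup $Q$ of $G/qG$, and let $F$ be $\psi\circ u$ on $Q$. Take any $a\in Q$ and any homomorphism $\pi:A\to Q$. By smallness and Lemmas 2 and 3, the matrix $(F(a+\pi(y+y')))_{y,y'\in A}$ has rank less than $r$. This rank equals the number of nonzero Fourier coefficients of $y\mapsto F(a+\pi(y))$.

**Global sparsity.** Fix $g_1,\dots,g_d\in Q$. Group the characters $\chi$ in the Fourier expansion of $F$ by the tuple $\lambda=(\chi(g_1),\dots,\chi(g_d))$, obtaining $F=\sum_\lambda F_\lambda$. For $g'_1,\dots,g'_d\in Q$ and $y,y'\in(\mathbb Z/q\mathbb Z)^d$,
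$$F(a+y\cdot g+y'\cdot g')=\sum_\lambda\lambda^yF_\lambda(a+y'\cdot g').$$
Local sparsity has two consequences.

- At each point $a$, fewer than $r$ of the $F_\lambda(a)$ are nonzero. To see this, take $g'=0$.
- Each function $y'\mapsto F_\lambda(a+y'\cdot g')$ has fewer than $r$ nonzero Fourier coefficients.

A nonzero function $f$ with fewer than $r$ nonzero Fourier coefficients has support of density at least $1/r$. Indeed, each coefficient has modulus at most that density times $\|f\|_\infty$.

Suppose $F_\lambda(a)\ne0$, and choose $g'$ uniformly. The point $a+y'\cdot g'$ is uniform on $Q$ unless some prime factor of $q$ divides every coordinate of $y'$. This excludes at most a $q2^{-d}\le1/(2r)$ fraction of the $y'$. So the support of $F_\lambda$ has density at least $1/(2r)$ in $Q$. By the first consequence, at most $2r^2$ of the functions $F_\lambda$ are nonzero.

This holds for every choice of $g_1,\dots,g_d$. Two distinct characters agree on $d$ uniform elements with probability at most $2^{-d}$. If $F$ involved $2r^2+1$ characters, some choice would therefore separate all of them, a contradiction. Thus $F$ involves at most $2r^2$ characters. It is invariant under their common kernel, which has index at most $R(q,n):=q^{2r^2}$.

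Finally, finitely many translates of $\psi\circ u$ that are distinct on $G/qG$ are already distinct translates on some finitely generated, hence finite, subgroup $Q$. ∎

### A.5 Proofs of the Lower Bounds

*Proof of Theorem 3.* Suppose the bound fails. Then, for every $c>0$, the indicator of $D$ is $(n,2^{cn})$-small for infinitely many $n$, with $\Gamma$ trivial. By Proposition 2, it is invariant under some $qG$. By Proposition 3, it has finitely many translates. So $D$ is a union of cosets of its stabilizer, which has finite index. ∎

For Theorem 2 we need one property of semifields.

**Lemma 5 (Separating Characters).** *If $\Gamma=\mathcal S'^\times$ for a semifield $\mathcal S'$, then for every finite subset of $\Gamma\setminus\{1\}$ there is a character that differs from $1$ on each of its elements.*

*Proof.* Suppose $a\ne1$ and $a^m=1$. The element $\sigma=1\oplus a\oplus\dots\oplus a^{m-1}$ satisfies $a\sigma=\sigma$, so $\sigma=0$. Then $1$ has an additive inverse, and $\mathcal S'$ is a field. Thus $\Gamma$ is either torsion-free or the multiplicative group of a field. In both cases, a finitely generated subgroup has cyclic torsion and so embeds in the circle. Extend the embedding to a character of $\Gamma$. ∎

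We also use Neumann's lemma [16]: *if a group is the union of $m$ cosets of subgroups, then one of these subgroups has index at most $m$.*

*Proof of Theorem 2.* Put $\Gamma=\mathcal S'^\times$. Let $s(n)$ be the maximum, over $w_0,\dots,w_n\in G$, of the least number of nodes in a deterministic circuit for $\varphi(w_0+w\cdot x)$. A rooted circuit has at most one more node than it has edges, so it suffices to bound $s(n)$.

Applying a character $\psi$ to the input nodes of a deterministic circuit preserves all supports, and turns each $p_\alpha$ into $\psi\circ p_\alpha$. Hence $\varphi$ is $(n,s(n))$-small. If every $G/qG$ is finite, Proposition 2 already shows that $s(n)>2^{c_0n}$ for all $n\ge n_0$.

For general $G$, we assume $\liminf_n n^{-1}\log s(n)=0$ and prove that $\varphi$ is piecewise multiplicative. Proposition 2 gives $q$ and homomorphisms $\chi_a:qG\to\Gamma$. The support of $\varphi$ is invariant under $qG$, and on the support, $\chi_a$ depends only on $a+qG$.

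**Step 1: Extracting the homomorphisms.** Fix $n\ge n_q$ with $s(n)\le2^{c_qn}$. The *shape* of a circuit consists of its DAG, its node types, and the scope and zero pattern of each input node. Let $B$ be the finite number of shapes on $n$ variables with at most $s(n)$ nodes, and put $J=B!$.

Two deterministic circuits of the same shape have the same support at every node. Dividing their input functions, with $0/0=0$, therefore gives a deterministic circuit of that shape for their quotient. Positive powers can be taken at the input nodes in the same way.

For $k\in qG$, define $u_k(a)=\chi_a(k)^J$ on the support of $\varphi$, and $u_k(a)=0$ elsewhere. Fix $w_0,\dots,w_n$. Among the $B+1$ functions
$$\varphi(w_0+jk+w\cdot x),\qquad0\le j\le B,$$
two, say with indices $j>j'$, have minimal circuits of the same shape. Their quotient is $\chi_{w_0+w\cdot x}(k)^{j-j'}$ on the support. Raising it to the power $J/(j-j')$ gives $u_k(w_0+w\cdot x)$.

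Thus $u_k$ is $(n,s(n))$-small and invariant under $qG$. By Proposition 3, every $\psi\circ u_k$ has at most $R=R(q,n)$ translates.

**Step 2: Making the homomorphisms agree.** Put $m=(R+1)^2$. Let $\Lambda(a)$ be the homomorphism $\chi_a^{J\cdot m!}$ for $a$ in the support, and let $\Lambda(a)=0$ otherwise. We claim that $\Lambda$ has at most $R$ translates.

Suppose its translates by $t_0,\dots,t_R$ are distinct. For each pair $i<j$, choose $a$ with $\Lambda(a+t_i)\ne\Lambda(a+t_j)$. If exactly one of these two points is in the support, every $\psi\circ u_k$ distinguishes them. Otherwise the homomorphism
$$\eta_{ij}=(\chi_{a+t_i}/\chi_{a+t_j})^J$$
satisfies $\eta_{ij}^{m!}\ne1$. Its image then has more than $m$ elements, so its kernel has index greater than $m$.

There are at most $m$ pairs. By Neumann's lemma, some $k\in qG$ lies in none of these kernels. By Lemma 5, some $\psi$ differs from $1$ on every $\eta_{ij}(k)$. Then $\psi\circ u_k$ has $R+1$ distinct translates, contradicting Step 1.

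So the stabilizer $H_1\supseteq qG$ of $\Lambda$ has finite index, and the support is a union of its cosets. Put $q'=qJ\cdot m!$. For $a$ in the support, $\chi_a(q'g)=\Lambda(a)(qg)$. Hence the restriction of $\chi_a$ to $q'G$ depends only on $a+H_1$.

**Step 3: Removing the homomorphism.** Fix a coset $a+H_1$ in the support, and put $\varphi_1(h)=\varphi(a+h)$ for $h\in H_1$. Embed $\Gamma$ in a divisible abelian group $\Gamma'$, and extend $\chi_a|_{q'G}$ to a homomorphism $\xi:H_1\to\Gamma'$. By Step 2, $v=\varphi_1/\xi$ is invariant under $q'H_1$.

The function $v$ is $(n',s(n'))$-small for every $n'$. Indeed, after a character is applied, division by $\xi$ multiplies by a product of univariate functions of modulus one. These can be absorbed into the input nodes. By smoothness and decomposability, the resulting circuit is correct and cancellation-free.

Choose $n'\ge n_{q'}$ with $s(n')\le2^{c_{q'}n'}$. By Proposition 3, every $\psi\circ v$ has at most $R'=R(q',n')$ translates.

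We claim that $\varphi_1$ has at most $R'$ translates up to scalar factors. Two nonproportional translates, by $t$ and $t'$, are witnessed by a ratio
$$\frac{\varphi_1(x+t)\,\varphi_1(y+t')}{\varphi_1(x+t')\,\varphi_1(y+t)}\in\Gamma\setminus\{1\}.$$
This ratio is unchanged when $\varphi_1$ is replaced by $v$. Given $R'+1$ pairwise nonproportional translates, choose one ratio for each pair. Lemma 5 gives a character that differs from $1$ on all of them, and we extend it to a character $\psi$ of $\Gamma'$. Then $\psi\circ v$ has $R'+1$ distinct translates, a contradiction.

Consequently, the elements $h\in H_1$ for which $\varphi_1(\cdot+h)$ is a scalar multiple of $\varphi_1$ form a subgroup of finite index. The scalar is a homomorphism from this subgroup to $\Gamma$. Let $H$ be the intersection of $H_1$ with these subgroups, taken over the finitely many cosets of $H_1$ in the support. Then $H$ has finite index in $G$ and satisfies Definition 4. ∎
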